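# AN INEXACT POTENTIAL MAKES REALIZABILITY SUFFICIENT FOR REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward shaping is meant to make long tasks easy to learn. When the potential is a value estimate with error $\varepsilon$, undiscounted potential-based shaping (PBRS$_1$) allows a short training horizon, but the shaped optimum can lose reward at every step, however long one trains. In this paper, we show that such a potential is enough to learn the optimum of the original task. The learner plays complete episodes of an arbitrary stochastic MDP, and its function class $\mathcal F$ only has to contain the solution. We assume no resets, coverage, Bellman completeness or low-rank structure. For the KL-regularised return at temperature $\tau$, we obtain regret $\tilde O(e^{\varepsilon/\tau}T\sqrt{N\log|\mathcal F|})$ over $N$ episodes of length $T$, suppressing the reward scale and a one-step action factor. For the plain return, with $A$ actions and a unique optimal action with gap $\Delta$, the number of episodes scales as $(AT)^{2\varepsilon/\Delta+O(1)}\log|\mathcal F|$. Lower bounds show that the first exponent is exact and that the second is exact up to an additive constant. With a state-action potential the total regret stays bounded, and for linear classes we give a learner with polynomial time and sample cost at every fixed $\varepsilon/\tau$. When $2\varepsilon<\tau$, clipped soft Q-learning already suffices.

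## 1 INTRODUCTION

In reinforcement learning, the ability to represent a solution does not imply the ability to find it. For example, a lock that pays 1 only after $T$ correct binary choices costs every learner about $2^T$ episodes, although $T$ bits describe its optimal value function. Sample bounds with function approximation therefore need more than *realizability*, the assumption that the learner's class contains the solution. The usual additions restrict the dynamics or require the class to be closed under Bellman backups.

Practitioners supply something else: a *potential* $\Phi$, often the value estimate of an earlier agent. Potential-based reward shaping (PBRS) adds $\gamma\Phi(s')-\Phi(s)$ to each reward and preserves the optimum at the training discount $\gamma$ (Ng et al., 1999). Anonymous (2027) study the variant

$$\tilde r=r+\Phi(s')-\Phi(s)\qquad(\text{PBRS}_1).$$

If $\Phi$ is the optimal undiscounted value, the shaped optimum is the undiscounted one at every $\gamma$, including $\gamma=0$. If $\Phi$ is only $\varepsilon$-accurate, their Theorem 3 bounds the loss by $2\varepsilon$ per step. Over an episode this allows a loss of $2\varepsilon T$. More data does not remove the loss, because it belongs to the optimum of the shaped problem.

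In this paper, we ask whether an inexact potential makes the *original* task easy. It does, provided that it is used to confine a learned potential $\hat V$ to the band $[\Phi-\varepsilon,\Phi+\varepsilon]$.

The reason is one inequality. Let $J$ be the undiscounted return with a KL penalty at temperature $\tau$. Let the learner play $\hat\pi$, and let $\delta_t$ be its penalised reward after PBRS$_1$ shaping with $\hat V$. For every policy $\bar\pi$ with value function $V^{\bar\pi}$,

$$J(\bar\pi)-J(\hat\pi)\;\le\;\mathbb E^{\hat\pi}\sum_{t=1}^T\Big(\underbrace{e^{(V^{\bar\pi}(s_t)-\hat V(s_t))/\tau}}_{\text{value ratio}}\;\underbrace{\frac{\bar\pi(a_t|s_t)}{\hat\pi(a_t|s_t)}}_{\text{one action ratio}}-1\Big)\,\delta_t .\tag{1}$$

Comparing two policies on data from one of them normally takes a product of $t$ action ratios, which can be exponentially large. In Eq. (1), the value ratio stands in for all but the last of them, and the band bounds it by $e^{2\varepsilon/\tau}$ at every horizon. Moreover, the right side is affine in $e^{V^{\bar\pi}/\tau}\bar\pi$, so a standard online learner can keep it small for a whole class at once.

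**Contributions.** First, we prove Eq. (1) (Proposition 1) and derive a learner that reaches the regularised optimum in every MDP from realizability and an inexact potential (Theorem 1). Second, we recover the plain undiscounted optimum from polynomially many episodes whenever $\varepsilon$ is a bounded multiple of the action gap (Theorem 2). Third, we show that both exponents are essentially optimal (Theorem 3). Fourth, a state-action potential gives bounded total regret (Theorem 4). Fifth, for linear classes we give computationally efficient learners (Theorem 5).

## 2 RELATED WORK

**Shaping with a shortened horizon.** Sun et al. (2018), Cheng et al. (2021) and Anonymous (2027) combine a value estimate with a short horizon and bound the resulting bias. Efroni et al. (2018) remove the bias by solving a sequence of shaped problems at all states. Gupta et al. (2022) and Golowich & Moitra (2022) prove that value advice reduces regret in tabular tasks, with bounds that count states. Our learners have no bias floor under realizability, and their bounds do not involve the number of states.

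**Search with an inexact value.** Heuristic search with bounded error goes back to Pohl (1970). Rohatgi et al. (2025), extending Sinclair & Jerrum (1989), sample the KL-regularised optimum in polynomial time from a value estimate with bounded $\varepsilon/\tau$. This is the closest result to ours. It needs no function class, but it uses deterministic transitions and backtracking. We allow stochastic transitions and forbid backtracking. States may then never repeat, so some means of generalisation is necessary.

**Learning under realizability.** Realizability alone admits exponential lower bounds (Krishnamurthy et al., 2016). With many actions this holds even for linear classes (Weisz et al., 2021a) and with a constant gap (Wang et al., 2021). Positive results add low Bellman rank (Jiang et al., 2017), coverability and completeness (Xie et al., 2023), or coverability and resets (Mhammedi et al., 2024).

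For the regularised objective, Zhou et al. (2025) need only realizability but treat deterministic MDPs. Zhao et al. (2025) bound regret through an eluder dimension. Liu (2026) treats stochastic transitions at temperatures where the reference policy covers the optimum up to a power law. Analyses of on-policy control with linear features assume a policy map whose Lipschitz constant is small relative to mixing and conditioning parameters (Melo et al., 2008; Zou et al., 2019). To the best of our knowledge, Eq. (1) is new, as is the conclusion that an inexact potential replaces these conditions.

**Tools we borrow.** Exponentiated values come from linearly solvable control (Todorov, 2006). Xie & Jiang (2020) bound the loss by Bellman errors weighted with true density ratios. Proposition 2 is a nonlinear relative of the on-policy stability argument of Tsitsiklis & Van Roy (1997). Theorem 1 uses the exponential-weights analysis of Auer et al. (2002). Theorem 4 uses the multiplicative update of Cesa-Bianchi et al. (2007), with time weights as in emphatic TD (Sutton et al., 2016). Theorem 5 uses defensive forecasting (Vovk et al., 2005), a tensor lifting in the spirit of Weisz et al. (2021b), and a treatment of constraints in the spirit of Cutkosky & Orabona (2018).

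## 3 THEORETICAL ANALYSIS OF LEARNING WITH AN INEXACT POTENTIAL

**Setup.** The MDP has countably many states, bounded and possibly random rewards, and at most $A$ actions per state, where $A\ge2$. An episode starts from a fixed distribution and lasts $T$ steps. The step counter is part of the state. Shorter episodes are padded with single-action states that pay nothing. All potentials and value functions are bounded and *gated*: they vanish at $s_{T+1}$.

The learner does not know the dynamics. It plays $N$ complete episodes with policies $\pi_1,\dots,\pi_N$, and it can evaluate $\Phi$ and the members of its class at the states it visits. We write $R$ for a bound on $|r+\Phi(s')-\Phi(s)|$.

**Notation.** $J_1(\pi)$ is the expected plain undiscounted return, with optimal value $J_1^*$ and optimal value functions $V_1^*$ and $Q_1^*$. For a temperature $\tau>0$ and a known reference policy $\pi_{\rm ref}$ of full support, the regularised value is

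$$V^\pi(s_t)=\mathbb E^\pi\Big[\sum_{j=t}^T\Big(r_j-\tau\log\frac{\pi(a_j|s_j)}{\pi_{\rm ref}(a_j|s_j)}\Big)\Bigm|s_t\Big],\qquad J(\pi)=\mathbb E\,V^\pi(s_1).$$

Its optimum satisfies $Q^*(s,a)=\mathbb E[r+V^*(s')\mid s,a]$ and

$$V^*(s)=\tau\log\sum_a\pi_{\rm ref}(a|s)e^{Q^*(s,a)/\tau},\qquad \pi^*(a|s)=\pi_{\rm ref}(a|s)e^{(Q^*(s,a)-V^*(s))/\tau}.\tag{2}$$

The regret is $\mathrm{Reg}(N)=\mathbb E\sum_{n\le N}(J(\pi^*)-J(\pi_n))$. We abbreviate $w=2\varepsilon/\tau$.

A *hypothesis* is a pair $f=(\pi_f,V_f)$ of a policy, with $\pi_f/\pi_{\rm ref}$ bounded, and a potential. Every bounded action-value function defines a hypothesis through Eq. (2). The penalised PBRS$_1$ reward of $f$ is

$$\delta^f=r-\tau\log\frac{\pi_f(a|s)}{\pi_{\rm ref}(a|s)}+V_f(s')-V_f(s).$$

**Overview.** Proposition 1 is a robust form of Eq. (1). Theorems 1 and 2 use a state potential, and Theorem 3 gives lower bounds. Theorems 4 and 5 use a state-action potential. All proofs are in Appendix A.

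**Definition 1 (Sound hypothesis).** A hypothesis $f$ is *$\xi$-sound* if $\mathbb E^{\pi_f}[\delta^f\mid s]\ge-\xi$ at every non-terminal state.

The pair $(\pi,V^\pi)$ of a policy and its own value is $0$-sound.

**Proposition 1 (On-policy comparison).** *Let $f$ be $\xi$-sound. Let $(\hat\pi,\hat V)$ be a hypothesis with shaped reward $\delta$ and with $\hat\pi/\pi_{\rm ref}$ bounded away from zero. Put*

$$Z_f(s,a)=e^{(V_f(s)-\hat V(s))/\tau}\,\frac{\pi_f(a|s)}{\hat\pi(a|s)}.$$

*Then*

$$\mathbb E\,V_f(s_1)-J(\hat\pi)-\xi T\;\le\;\mathbb E^{\hat\pi}\sum_{t=1}^T\big(Z_f(s_t,a_t)-1\big)(\delta_t+\xi).$$

**The learner.** Let $\mathcal F$ be a finite class of at least three hypotheses, all satisfying $\pi_f\le C\pi_{\rm ref}$. This condition concerns single actions, and for a uniform reference it always holds with $C=A$. Given a tolerance $\zeta\ge0$, set

$$M=Ce^{w},\qquad \mu=\sqrt{\frac{M\log|\mathcal F|}{N}},\qquad B=2R+4\varepsilon+\zeta+\tau\log N,$$

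$$\xi=\zeta+\mu(R+2\varepsilon),\qquad \eta=\frac{\mu}{TBM}.$$

Clip every $V_f$ to $[\Phi-\varepsilon,\Phi+\varepsilon]$, and replace every $\pi_f$ by $(1-\mu)\pi_f+\mu\pi_{\rm ref}$. Start from uniform weights $p_1$. In episode $n$:

1. Form the potential and the policy
$$V_n(s)=\tau\log\sum_fp_n(f)e^{V_f(s)/\tau},\qquad \pi_n(a|s)=\sum_fp_n(f)e^{(V_f(s)-V_n(s))/\tau}\pi_f(a|s).$$
2. Play $\pi_n$ and record the shaped rewards $\delta_t$ of $(\pi_n,V_n)$.
3. Compute the scores $X_n(f)=\sum_t(Z_f(s_t,a_t)-1)(\delta_t+\xi)$, with $Z_f$ taken relative to $(\pi_n,V_n)$. Set $p_{n+1}(f)\propto p_n(f)e^{\eta X_n(f)}$.

At each state, the hypotheses that promise more get more control. Each is then credited with the next shaped reward in proportion to its responsibility for the action.

**Theorem 1 (Realizability and a potential suffice).** *Let $N\ge M\log|\mathcal F|$. If $\bar f\in\mathcal F$ is $\zeta$-sound and $\|V_{\bar f}-\Phi\|_\infty\le\varepsilon$, then*

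$$\mathbb E\sum_{n=1}^N\big(V_{\bar f}(s_1)-J(\pi_n)\big)\;\le\;3\,TB\,e^{\varepsilon/\tau}\sqrt{CN\log|\mathcal F|}+\zeta TN .$$

*In particular, if $(\pi^*,V^*)\in\mathcal F$ and $\|V^*-\Phi\|_\infty\le\varepsilon$, the learner with $\zeta=0$ has*

$$\mathrm{Reg}(N)\le3\,TB\,e^{\varepsilon/\tau}\sqrt{CN\log|\mathcal F|}.$$

In words: the error of the potential sets the number of episodes needed and leaves no permanent loss. That number is polynomial in $T$ as long as $\varepsilon=O(\tau\log T)$.

**Remark 1 (A frozen potential stays biased).** Take two actions, a uniform reference and zero rewards, so that $V^*=0$. Let the state record the last action, and let $\Phi=\pm\varepsilon$ according to that action. Up to a PBRS term, PBRS$_1$ at discount $\gamma<1$ pays $\pm(1-\gamma)\varepsilon$ for the two actions. Its regularised optimum therefore loses a fixed positive amount at each of the first $T-1$ steps.

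**Remark 2 (Pretrained potentials and misspecification).** The comparator need not be optimal. Suppose $\Phi$ is within $\varepsilon$ of the value of some policy $\bar\pi$, and the class contains $(\bar\pi,V)$ with $\|V-V^{\bar\pi}\|_\infty\le\zeta/2$. Clipping cannot move $V$ away from $V^{\bar\pi}$, so the clipped pair is $\zeta$-sound. The learner then competes with $\bar\pi$ at an extra cost of $\zeta(T+\frac12)$ per episode. This cost is not multiplied by $e^{\varepsilon/\tau}$.

**The plain return.** We now use the temperature only as a parameter of the learner. A task has *gap* $\Delta$ if every state has exactly one optimal action $\pi_1^*(s)$, and all other actions satisfy $Q_1^*(s,a)\le V_1^*(s)-\Delta$. Theorem 3 of Anonymous (2027) implies that a frozen potential yields $\pi_1^*$ when $2\varepsilon<\Delta$. The next theorem covers every ratio $\varepsilon/\Delta$.

**Theorem 2 (The undiscounted optimum).** *Let the task have gap $\Delta$, let $(\pi_1^*,V_1^*)\in\mathcal F$, and let $\|V_1^*-\Phi\|_\infty\le\varepsilon$. For $\alpha\in(0,1]$ put*

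$$\lambda=\log(2AT/\alpha),\qquad \tau=\frac{\Delta}{1+\lambda},\qquad B=2R+4\varepsilon+\tau\log(A^2N).$$

*Run the learner with a uniform reference, $C=A$ and $\zeta=0$, adding $\tau\log A_s$ to the reward at a state with $A_s$ actions. If*

$$N\;\ge\;36(1+\lambda)^2\,\frac{T^2B^2}{\alpha^2\Delta^2}\,A\log|\mathcal F|\,\Big(\frac{2eAT}{\alpha}\Big)^{2\varepsilon/\Delta},$$

*then a policy $\pi$ drawn uniformly from $\pi_1,\dots,\pi_N$ satisfies $\mathbb E[J_1^*-J_1(\pi)]\le\alpha\Delta$. In a fresh episode it takes the optimal action at all $T$ steps with probability at least $1-\alpha$.*

The exponents in Theorems 1 and 2 belong to the problem, as the next result shows.

**Theorem 3 (Lower bounds).** *Each part describes a family of deterministic tasks with a common $\varepsilon$-accurate potential and a common realizable class $\mathcal F$. Losses are averaged over a uniformly drawn member of the family.*

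*(a) For $w\ge6$ there is a family with two actions, a uniform reference, $T\le2w$, $R=\varepsilon$ and $\log|\mathcal F|\le w$, on which every learner has regularised loss at least $\tau/4$ in each of its first $e^{w}/8$ episodes. This also holds with an $\varepsilon$-accurate state-action potential.*

*(b) Let $k=\lfloor2\varepsilon/\Delta\rfloor-1$ satisfy $1\le k\le T$, and put $K=\binom Tk(A-1)^k$. There is a family with gap $\Delta$, $R\le2\varepsilon$ and $|\mathcal F|=K$, on which every learner has plain loss at least $\Delta/2$ in each of its first $K/2$ episodes.*

In words: the worst-case number of episodes for the regularised return is $e^{2\varepsilon/\tau}$, up to polynomial factors. For the plain return, with $\varepsilon/\Delta$ and $R/\Delta$ fixed and $\alpha=1/4$, its exponent in $AT$ lies within $2$ of $2\varepsilon/\Delta$.

**State-action potentials.** A pretrained value-based agent supplies an estimate for every action (cf. Wiewiora et al., 2003). For the rest of this section we assume

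$$|\Phi(s,a)-Q^*(s,a)|\le\varepsilon\quad\text{for all }s,a .$$

A state potential also provides such an estimate wherever $\mathbb E[r+\Phi(s')\mid s,a]$ can be computed. Define $\Phi(s)$ from $\Phi(s,\cdot)$ by Eq. (2). Let $R'$ bound $|r+\Phi(s')-\Phi(s,a)|$, and put $B'=R'+2\varepsilon+\tau$.

The learner now holds a function $\hat Q$ within $\varepsilon$ of $\Phi$ and plays the pair $(\hat\pi,\hat V)$ that Eq. (2) assigns to it. Its shaped reward is the soft temporal-difference error $\delta=r+\hat V(s')-\hat Q(s,a)$, and $|\delta|\le B'$. Write

$$D(s,a)=\frac{Q^*(s,a)-\hat Q(s,a)}{\tau}\in[-w,w],\qquad D_t=D(s_t,a_t).$$

For $\bar\pi=\pi^*$, the weight in Eq. (1) is $e^{D_t}-1$. Inside the band, other weights work too.

**Proposition 2 (Admissible weights).** *Let $\psi$ be continuously differentiable with $\psi(0)=0$. Suppose that $\psi'\ge0$ and $\psi'\ge\psi+c$ on $[-w,w]$, where $c>0$. Then*

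$$c\,\big(J(\pi^*)-J(\hat\pi)\big)\le\mathbb E^{\hat\pi}\sum_{t=1}^T\psi(D_t)\,\delta_t .$$

**Theorem 4 (Bounded regret).** *Let $\mathcal Q$ be a finite class of action-value functions that contains $Q^*$. There is a learner such that, for all $N$,*

$$\mathrm{Reg}(N)\le\frac{8\,e^{2\varepsilon/\tau}B'^2T^3\log|\mathcal Q|}{\tau}.$$

This bound does not depend on the number of episodes or of actions. By Theorem 3(a), its exponential factor is optimal.

**Linear classes.** The learners above enumerate their class. To avoid this, suppose

$$Q^*(s,a)=\Phi(s,a)+\langle\theta^*,\phi(s,a)\rangle,\qquad \phi(s,a)\in\mathbb R^d,\quad\|\phi\|_2\le1,\quad\|\theta^*\|_2\le L .$$

A linear $Q^*$ has this form once a rescaled $\Phi$ is appended to the features. The learner plays $\hat Q=\Phi+u$ with $|u|\le\varepsilon$, and it ignores errors that push out of the band. That is, with $u_t=u(s_t,a_t)$, it sets $\delta_t'=0$ if $u_t=\varepsilon$ and $\delta_t>0$, or if $u_t=-\varepsilon$ and $\delta_t<0$. Otherwise $\delta_t'=\delta_t$.

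**Theorem 5 (Efficient learning with linear features).**

*(a) Let $2\varepsilon<\tau$. Start from $\theta_1=0$, let $u$ in episode $n$ be $\langle\theta_n,\phi\rangle$ clipped to $[-\varepsilon,\varepsilon]$, and update*

$$\theta_{n+1}=\theta_n+\frac{L}{TB'\sqrt N}\sum_t\delta_t'\,\phi(s_t,a_t).$$

*Then $\mathrm{Reg}(N)\le LTB'\sqrt N/(\tau-2\varepsilon)$.*

*(b) For every $\varepsilon>0$, with $k=\lceil4\varepsilon/\tau\rceil$, there is a learner that uses $\mathrm{poly}(N,T,A,d,k)$ arithmetic operations and has*

$$\mathrm{Reg}(N)\le2\,(2+L/\varepsilon)^k\,TB'\sqrt N .$$

**Remark 3 (Soft Q-learning).** The learner in (a) is on-policy semi-gradient soft Q-learning with a clipped output. The temperature alone sets the width of the band in which it succeeds. The horizon, the mixing time and the conditioning of the features play no part in that width.

## 4 DISCUSSION

**What the results say about PBRS$_1$.** Our learners credit an action with a single shaped reward, so their training discount is zero. At that discount the PBRS term is $-\Phi(s)$, which says nothing about the action. All the foresight comes from the next-state potential that PBRS$_1$ retains. The bias of Remark 1 comes from freezing the potential. Letting it move within a band removes the bias, and the band keeps the weights in Eq. (1) bounded. This suggests training the critic as a bounded correction to the pretrained estimate, at a temperature comparable to that bound.

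**Limitations.** *Accuracy is uniform.* Accuracy along the optimal trajectory cannot replace it: in the lock of §1, $\Phi\equiv1$ is exact on that trajectory and carries no information. *Ties matter.* In the same lock, $\Phi\equiv\frac12$ is $\frac12$-accurate and every suboptimal action costs 1, but all actions tie after a mistake. The uniqueness assumption of Theorem 2 therefore cannot simply be dropped.

The learners need an upper bound on $\varepsilon$, and their polynomial factors are not optimised. Computational efficiency is proved only for linear classes with a state-action potential. We do not know whether a class containing the optimal policy but not its value would suffice. We report no experiments.

## 5 CONCLUSION

A frozen inexact potential allows a short training horizon at the price of a loss at every step. Used as a constraint on a learned potential, it makes the original task learnable from realizability alone, under arbitrary stochastic dynamics. Its error then enters only the sample size, through $e^{2\varepsilon/\tau}$ for the regularised return and $(AT)^{2\varepsilon/\Delta}$ for the plain return with a gap. Up to polynomial factors, neither can be improved.

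## A PROOFS

Throughout, $\mathbb E_n$ denotes expectation given the first $n-1$ episodes.

### A.1 Proof of Proposition 1

Put $z(s)=e^{(V_f(s)-\hat V(s))/\tau}$ and $Z_t=Z_f(s_t,a_t)$. Gating gives $z(s_{T+1})=1$. When $Z_t>0$, subtracting the definitions of the two shaped rewards gives

$$\delta_t=\delta_t^f+\tau\log\frac{Z_t}{z(s_{t+1})}.$$

Since $x\log(x/y)\ge x-y$ for $x,y>0$,

$$Z_t(\delta_t+\xi)\ge Z_t(\delta_t^f+\xi)+\tau\big(Z_t-z(s_{t+1})\big).$$

This also holds when $Z_t=0$, with $Z_t\delta_t^f$ read as $0$. Changing the action distribution from $\hat\pi$ to $\pi_f$ gives

$$\mathbb E^{\hat\pi}[Z_t\mid s_t]=z(s_t),\qquad \mathbb E^{\hat\pi}[Z_t(\delta_t^f+\xi)\mid s_t]=z(s_t)\big(\mathbb E^{\pi_f}[\delta^f\mid s_t]+\xi\big)\ge0 .$$

We sum over $t$, telescope, and use $e^x-1\ge x$:

$$\mathbb E^{\hat\pi}\sum_tZ_t(\delta_t+\xi)\ge\tau\,\mathbb E[z(s_1)-1]\ge\mathbb E[V_f(s_1)-\hat V(s_1)].$$

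The PBRS$_1$ terms telescope as well, so

$$\mathbb E^{\hat\pi}\sum_t(\delta_t+\xi)=J(\hat\pi)-\mathbb E\,\hat V(s_1)+\xi T .$$

Subtracting this identity from the preceding inequality proves the claim. ∎

### A.2 Proof of Theorem 1

The assumption on $N$ and $\log|\mathcal F|\ge1$ give $N^{-1/2}\le\mu\le1$ and $1\le C\le N$.

*The modified comparator is $\xi$-sound.* Clipping leaves $V_{\bar f}$ unchanged. At a fixed state $s$, the function

$$q\mapsto\mathbb E_{a\sim q}\big[r+V_{\bar f}(s')-V_{\bar f}(s)\big]-\tau\,\mathrm{KL}\big(q\,\|\,\pi_{\rm ref}(\cdot|s)\big)$$

is concave. It is at least $-\zeta$ at $\pi_{\bar f}(\cdot|s)$ and at least $-(R+2\varepsilon)$ at $\pi_{\rm ref}(\cdot|s)$. Hence it is at least $-\xi$ at their mixture. Proposition 1 gives

$$\mathbb E\,V_{\bar f}(s_1)-J(\pi_n)\le\mathbb E_nX_n(\bar f)+\xi T.\tag{3}$$

*The scores have weighted mean zero.* By step 1, $\sum_fp_n(f)Z_f(s,a)=1$ for every $(s,a)$. Thus $\sum_fp_n(f)X_n(f)=0$ on every trajectory.

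*The scores are bounded.* The potential $V_n$ lies in the band, and $\mu\le\pi_n/\pi_{\rm ref}\le C$. Therefore

$$|\delta_t+\xi|\le R+2\varepsilon+\tau\log N+\xi\le B,\qquad 0\le Z_f(s,a)\le M\,\frac{\pi_{\rm ref}(a|s)}{\pi_n(a|s)}\le\frac M\mu .$$

In particular $\eta|X_n(f)|\le1$.

*Second moment.* Since $Z_f$ has weighted mean one,

$$\sum_fp_n(f)(Z_f-1)^2\le\sum_fp_n(f)Z_f^2\le\max_fZ_f\le M\,\frac{\pi_{\rm ref}}{\pi_n}.$$

The last expression has mean $M$ under $a\sim\pi_n(\cdot|s)$. Cauchy–Schwarz over the $T$ steps gives

$$\mathbb E_n\sum_fp_n(f)X_n(f)^2\le T^2B^2M .$$

*Exponential weights.* We have $e^x\le1+x+x^2$ for $|x|\le1$. The logarithm of the normaliser in step 3 is therefore at most $\eta^2\sum_fp_n(f)X_n(f)^2$. From $p_{N+1}(\bar f)\le1$ we obtain

$$\mathbb E\sum_nX_n(\bar f)\le\frac{\log|\mathcal F|}{\eta}+\eta NT^2B^2M=2TB\sqrt{MN\log|\mathcal F|}.$$

Finally, $\xi TN\le\zeta TN+TB\sqrt{MN\log|\mathcal F|}$. Summing Eq. (3) over $n$ and substituting $\sqrt M=e^{\varepsilon/\tau}\sqrt C$ completes the proof. ∎

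### A.3 Proof of Theorem 2

With the added reward, $J(\pi)=J_1(\pi)+\tau\mathcal H(\pi)$, where $\mathcal H(\pi)$ is the expected sum of the action entropies along an episode. For a deterministic policy the added reward cancels the penalty, so $(\pi_1^*,V_1^*)$ is $0$-sound. The bound $R$ grows by at most $\tau\log A$, which gives the stated $B$.

Here $M=A(2eAT/\alpha)^{2\varepsilon/\Delta}$. Since $(1+\lambda)B\ge\Delta$, the assumption on $N$ implies $N\ge M\log|\mathcal F|$. Write $\ell(\pi)=J_1^*-J_1(\pi)$. For the randomly drawn policy, Theorem 1 gives

$$\mathbb E\big[\ell(\pi)-\tau\mathcal H(\pi)\big]\le3TB\sqrt{\frac{M\log|\mathcal F|}{N}}\le\frac{\alpha\Delta}{2(1+\lambda)}.\tag{4}$$

Let $m(\pi)$ be the expected number of suboptimal actions in an episode. Telescoping $V_1^*$ gives

$$\ell(\pi)=\mathbb E^\pi\sum_t\big(V_1^*(s_t)-Q_1^*(s_t,a_t)\big)\ge\Delta\,m(\pi).$$

A distribution $q$ with entropy $H(q)$ satisfies $H(q)+\sum_aq(a)x_a\le\log\sum_ae^{x_a}$. Take $x_a=0$ for the optimal action and $x_a=-\lambda$ for the others. Then

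$$H(\pi(\cdot|s))\le\lambda\,\pi(a\ne\pi_1^*(s)\mid s)+Ae^{-\lambda}.$$

Summing along the episode gives $\mathcal H(\pi)\le\lambda m(\pi)+\alpha/2$. Hence

$$\tau\mathcal H(\pi)\le\frac{\lambda}{1+\lambda}\,\ell(\pi)+\frac{\alpha\Delta}{2(1+\lambda)}.$$

Together with Eq. (4), this gives $\mathbb E\,\ell(\pi)\le\alpha\Delta$. Thus $\mathbb E\,m(\pi)\le\alpha$, and Markov's inequality gives the last claim. ∎

### A.4 Proof of Theorem 3

In both families the state is the sequence of actions taken so far. A hidden sequence $x$ is uniform on a set of $K$ sequences of length $T$, and playing it earns a bonus at the last step. The total reward of $x$ is a number $b>0$, and every other sequence earns at most $0$. The class consists of the $K$ optimal solutions, and $\Phi\equiv\varepsilon$ before the end of the episode. The optimal return $J^{\rm opt}$ does not depend on $x$.

Run the learner, with the same randomness, on the task without a bonus. This run is independent of $x$, and it agrees with the real run until $x$ has been played. With probability at least $1-(n-1)/K$, this has not happened before episode $n$. The $n$-th policy of the bonus-free run plays $x$ with average probability at most $1/K$. Losses are nonnegative, and so is the expected KL penalty. The average loss in episode $n$ is therefore at least

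$$\Big(1-\frac{n-1}K\Big)J^{\rm opt}-\frac bK .\tag{5}$$

*(a)* Take $T=\lfloor w/\log2\rfloor-1$ and all $K=2^T$ binary sequences, so that $e^w/4<K\le e^w/2$. The bonus is $b=2\varepsilon$, and there is no other reward. Both $V^*$ and $Q^*$ lie in $[0,2\varepsilon]$, so $\Phi$ is $\varepsilon$-accurate in either sense. Unrolling Eq. (2) gives

$$J^{\rm opt}=\tau\log\big(1-K^{-1}+K^{-1}e^w\big)\ge\tau\log2 .$$

For $n\le e^w/8$ and $w\ge6$, Eq. (5) is at least $\tau(\frac12\log2-4we^{-w})\ge\tau/4$.

*(b)* Action $0$ pays $0$, and every other action pays $-\Delta$. The hidden sequence has exactly $k$ nonzero entries, and the bonus is $(k+1)\Delta$. Thus $b=J^{\rm opt}=\Delta$.

Off the hidden path, $V_1^*=0$ and action $0$ is the unique optimal action, with gap $\Delta$. At a proper prefix of $x$ with $j$ nonzero entries, following $x$ earns $(j+1)\Delta$, while any other action earns at most $0$. The task therefore has gap $\Delta$, and $0\le V_1^*\le(k+1)\Delta\le2\varepsilon$. Since $\Delta\le\varepsilon$, we have $R\le2\varepsilon$. Eq. (5) equals $\Delta(1-n/K)$, which proves the claim. ∎

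### A.5 Proof of Proposition 2

Put $D(s)=(V^*(s)-\hat V(s))/\tau$ and $\kappa(s)=\mathrm{KL}(\hat\pi(\cdot|s)\,\|\,\pi^*(\cdot|s))$. By Eq. (2), $\pi^*(a|s)/\hat\pi(a|s)=e^{D(s,a)-D(s)}$. Hence

$$e^{D(s)}=\mathbb E_{a\sim\hat\pi}e^{D(s,a)},\qquad \kappa(s)=D(s)-\mathbb E_{a\sim\hat\pi}D(s,a).\tag{6}$$

In particular $D(s)\in[-w,w]$, and gating gives $D(s_{T+1})=0$. The Bellman equation gives

$$\mathbb E[\delta\mid s,a]=\tau\big(D(s,a)-\mathbb E[D(s')\mid s,a]\big).\tag{7}$$

Sum Eq. (7) along an episode, and use Eq. (6) together with $\mathbb E^{\hat\pi}\sum_t\delta_t=J(\hat\pi)-\mathbb E\hat V(s_1)$. This yields the standard identity

$$J(\pi^*)-J(\hat\pi)=\tau\,\mathbb E^{\hat\pi}\sum_t\kappa(s_t).\tag{8}$$

Let $\Psi(x)=\int_0^x\psi$. It is convex and nonnegative on $[-w,w]$, so $\psi(x)(x-y)\ge\Psi(x)-\Psi(y)$ there. By Eq. (7),

$$\mathbb E^{\hat\pi}[\psi(D_t)\delta_t]\ge\tau\,\mathbb E^{\hat\pi}\big[\Psi(D_t)-\Psi(D(s_{t+1}))\big].\tag{9}$$

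The function $z\mapsto\Psi(\log z)+c\log z$ has second derivative $(\psi'(\log z)-\psi(\log z)-c)/z^2$, which is nonnegative on $[e^{-w},e^w]$. Jensen's inequality and Eq. (6) give

$$\mathbb E_{a\sim\hat\pi}\Psi(D(s,a))\ge\Psi(D(s))+c\,\kappa(s).\tag{10}$$

Sum Eq. (9) over $t\ge j$, and apply Eq. (10) at $s_{j+1},\dots,s_T$:

$$\mathbb E^{\hat\pi}\sum_{t\ge j}\psi(D_t)\delta_t\ge\tau\,\mathbb E^{\hat\pi}\Psi(D_j)+c\tau\,\mathbb E^{\hat\pi}\sum_{t>j}\kappa(s_t).\tag{11}$$

Take $j=1$, apply Eq. (10) at $s_1$, and use $\Psi\ge0$ and Eq. (8). ∎

### A.6 Proof of Theorem 4

Clip every $Q\in\mathcal Q$ to the band, which leaves $Q^*$ unchanged. Start from uniform weights. In episode $n$ play

$$\hat Q=\tau\log\sum_Qp_n(Q)e^{Q/\tau},$$

which lies in the band. Then set

$$X_n(Q)=\sum_{t=1}^Tt\,\big(e^{(Q-\hat Q)(s_t,a_t)/\tau}-1\big)\delta_t,\qquad p_{n+1}(Q)=p_n(Q)\big(1+\eta X_n(Q)\big),$$

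with $\eta=\tau/(4e^wB'^2T^3)$. The scores have $p_n$-mean zero, and $\eta|X_n(Q)|\le\eta e^wB'T^2\le\frac14$. Hence $p_{n+1}$ is a probability distribution.

Let $X_n=X_n(Q^*)$. Take $\psi(x)=e^x-1$, which is admissible with $c=1$, and put $Y_n=\mathbb E_n\sum_t\Psi(D_t)$. Summing Eq. (11) over $j=1,\dots,T$ gives $\mathbb E_nX_n\ge\tau Y_n$. Eqs. (10) and (8) give $\tau Y_n\ge J(\pi^*)-J(\pi_n)$.

For $x\le w$,

$$(e^x-1)^2=\int_0^x2e^y(e^y-1)\,dy\le2e^w\Psi(x).$$

By Cauchy–Schwarz and $\sum_tt^2\le T^3$, we get $\mathbb E_nX_n^2\le2e^wB'^2T^3Y_n$. Thus $\eta\,\mathbb E_nX_n^2\le\frac12\tau Y_n\le\frac12\mathbb E_nX_n$.

Since $p_{N+1}(Q^*)\le1$, and $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,

$$\log|\mathcal Q|\ge\mathbb E\sum_n\log(1+\eta X_n)\ge\frac\eta2\,\mathbb E\sum_nX_n\ge\frac\eta2\,\mathrm{Reg}(N).\qquad∎$$

### A.7 Proof of Theorem 5

Put $\phi_t=\phi(s_t,a_t)$ and $u_t^*=\langle\theta^*,\phi_t\rangle\in[-\varepsilon,\varepsilon]$, so that $D_t=(u_t^*-u_t)/\tau$. Whenever an error is ignored, $D_t\delta_t\le0$. An admissible $\psi$ is nondecreasing and vanishes at $0$, so

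$$\psi(D_t)\delta_t\le\psi(D_t)\delta_t'.\tag{12}$$

*(a)* The weight $\psi(x)=x$ is admissible with $c=1-w>0$. Let $v_t=\langle\theta_n,\phi_t\rangle$. If $v_t>\varepsilon$ then $\delta_t'\le0$, and if $v_t<-\varepsilon$ then $\delta_t'\ge0$. In all cases $(u_t-v_t)\delta_t'\ge0$. Hence

$$(u_t^*-u_t)\delta_t'\le(u_t^*-v_t)\delta_t'=\langle\theta^*-\theta_n,\phi_t\rangle\,\delta_t' .$$

Write $h_n=\sum_t\delta_t'\phi_t$, so that $\|h_n\|\le TB'$. Proposition 2 and Eq. (12) give

$$(\tau-2\varepsilon)\,\mathrm{Reg}(N)\le\mathbb E\sum_n\langle\theta^*-\theta_n,h_n\rangle .$$

Let $\eta=L/(TB'\sqrt N)$. Expanding $\|\theta^*-\theta_{n+1}\|^2$ and telescoping bounds the sum by

$$\frac{L^2}{2\eta}+\frac\eta2\,NT^2B'^2=LTB'\sqrt N .$$

*(b)* Take $\psi(x)=(1+x/w)^k-1$. On $[-w,w]$ we have $0\le1+x/w\le2\le k/w$. Therefore

$$\psi'(x)=\frac kw(1+x/w)^{k-1}\ge(1+x/w)^k=\psi(x)+1\ge0,$$

and $\psi$ is admissible with $c=1$.

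*Lifting.* For $|u|\le\varepsilon$ define

$$y(s,a,u)=\Big(\phi(s,a),\,1-\frac u{2\varepsilon}\Big),\qquad \Lambda(s,a,u)=\big(y^{\otimes k},1\big),\qquad \Theta=\Big(\big(\tfrac{\theta^*}{2\varepsilon},1\big)^{\otimes k},-1\Big).$$

With $\Lambda_t=\Lambda(s_t,a_t,u_t)$ we have $\psi(D_t)=\langle\Theta,\Lambda_t\rangle$. Moreover,

$$\|\Lambda\|^2\le(13/4)^k+1,\qquad \|\Theta\|^2\le2\big(1+L/(2\varepsilon)\big)^{2k}.$$

*The learner.* Let $S_1=0$ and $S_{n+1}=S_n+\sum_t\delta_t'\Lambda_t$. In episode $n$, choose $u(s,a)$ from the polynomial $g(u)=\langle S_n,\Lambda(s,a,u)\rangle$ as follows.

- If $g(\varepsilon)\ge0$, take $u=\varepsilon$.
- Otherwise, if $g(-\varepsilon)\le0$, take $u=-\varepsilon$.
- Otherwise $g$ changes sign, and bisection finds an interior $u$ with $|g(u)|\le B'$.

This rule fixes $\hat Q$ as a function of $(s,a)$ before the episode starts.

*Regret.* In the first two cases, the definition of $\delta_t'$ gives $g(u_t)\delta_t'\le0$. In the third, $g(u_t)\delta_t'\le B'^2$. Hence

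$$\|S_{n+1}\|^2\le\|S_n\|^2+2TB'^2+T^2B'^2\big((13/4)^k+1\big)\le\|S_n\|^2+2\cdot4^kT^2B'^2 .$$

Thus $\|S_n\|\le\sqrt{2N}\,2^kTB'$ for all $n\le N+1$. By Proposition 2, Eq. (12) and Cauchy–Schwarz,

$$\mathrm{Reg}(N)\le\mathbb E\langle\Theta,S_{N+1}\rangle\le2\,(2+L/\varepsilon)^k\,TB'\sqrt N .$$

*Running time.* The tensors need not be formed, because $\langle\Lambda,\Lambda'\rangle=\langle y,y'\rangle^k+1$. One evaluation of $g$ is a sum over at most $NT$ stored transitions. On $[-\varepsilon,\varepsilon]$ we have $|g'|\le\|S_n\|\,k2^{k-1}/(2\varepsilon)$, so bisection stops after $O(k+\log(NT))$ evaluations. The rule is applied to at most $A$ actions at each of the $NT$ visited states. ∎
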